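# Resilient Quantized Consensus under State-Feedback Attacks: EXPTIME-Completeness and Doubly Exponential Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the QW-MSR algorithm of Dibaji, Ishii, and Tempo, in which integer-valued agents on a directed graph use randomized rounding to agree while up to $f$ of them are malicious. The malicious agents may react to past states but cannot foresee the rounding. For every fixed $f\ge1$, we prove that it is EXPTIME-complete to decide whether the algorithm reaches consensus almost surely on a given graph, for all initial states and attacks. This holds even among $(f+1,f+1)$-robust graphs of bounded in-degree. Hence that robustness condition, which has been stated as necessary and sufficient, is not sufficient against such attacks. No other condition in monadic second-order logic can take its place. On the $n$-node graphs where consensus is guaranteed, we show that the worst-case expected convergence time is $2^{2^{\Theta(n)}}$ for equal weights and binary initial states. The results hold for synchronous updates and for independently randomized update times.

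## I. Introduction

A central task in resilient consensus is to describe the networks on which a simple local rule withstands faulty agents. For mean subsequence reduced (MSR) algorithms, where each agent discards extreme values before averaging, the known answers are conditions on pairs of node sets. With real-valued states and at most $f$ malicious agents, the exact condition is $(f+1,f+1)$-robustness [2]. A similar condition is exact for Byzantine agents, which may send different values to different neighbors [3]. Such conditions can be coNP-complete to check [4], but their failure always has a short certificate.

Dibaji, Ishii, and Tempo [1] introduced a version for integer states, the quantized weighted MSR (QW-MSR) algorithm, which rounds each average at random. They state that $(f+1,f+1)$-robustness is again necessary and sufficient, for both synchronous and randomized update times. This characterization appears in the survey [6] and has been extended to multi-hop networks in [5]. The convergence time is left open in [1]. For comparison, polynomial bounds are known for quantized averaging on undirected graphs without faults [7].

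In this paper, we determine how much can be achieved on these two questions when the malicious agents use state feedback. First, recognizing the directed graphs on which QW-MSR succeeds is EXPTIME-complete, already for $f=1$. The stated condition is therefore not sufficient in this model, and we show that no condition of its kind is exact. Second, on graphs where QW-MSR does succeed, a single malicious agent can postpone agreement for a doubly exponential expected time. We give an upper bound of the same form.

The closest complexity results concern dynamics without a malicious agent. Convergence is PSPACE-complete for synchronous majority updates [8] and for asynchronous systems with general reaction functions [9]. Like [8], we use two wires per bit, a pair of opposite reference values, and an alarm that causes agreement. Two further ideas come from switching theory: one inverter suffices in a circuit with feedback [10], and self-timed circuits erase their wires between data items [11]. The new difficulty is that QW-MSR has no negation, and any agent may skip any update. We overcome it with a network in which the attacker can avoid consensus only by supplying the negation and the clock itself.

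Section II formulates the problem. Section III states the main results and recasts the algorithm as a game. Section IV constructs a module driven by one malicious agent. Section V embeds the module in a network and proves the results, and Section VI concludes.

## II. Preliminaries and Problem Setup

### A. Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops on $n>f$ agents. If $(j,i)\in\mathcal E$, then $j$ is a *neighbor* of $i$, and $i$ *listens to* $j$. For $\mathcal A\subseteq\mathcal V$, let $\mathcal X(\mathcal A)$ be the set of agents in $\mathcal A$ with at least $f+1$ neighbors outside $\mathcal A$.

**Definition II.1** ([2]). The graph is *$(f+1,f+1)$-robust* if all disjoint nonempty $\mathcal A,\mathcal B\subset\mathcal V$ satisfy $\mathcal X(\mathcal A)=\mathcal A$, or $\mathcal X(\mathcal B)=\mathcal B$, or $|\mathcal X(\mathcal A)|+|\mathcal X(\mathcal B)|\ge f+1$.

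### B. Algorithm and Resiliency

Agent $i$ has a state $x_i[k]\in\mathbb Z$, seen by all agents that listen to it. A set $\mathcal M$ of at most $f$ agents is *malicious*, and the others are *normal*.

**Algorithm II.2** (QW-MSR [1]). At time $k$, each normal agent $i$ does the following.

1. Among the neighbors' values above $x_i[k]$, it discards the $f$ largest, or all of them if there are fewer. It treats the values below $x_i[k]$ symmetrically.
2. It forms a convex combination $\xi$ of $x_i[k]$ and the remaining values, with every weight at least $\alpha>0$.
3. Independently of the other agents, it sets $x_i[k+1]=\lceil\xi\rceil$ with probability $\xi-\lfloor\xi\rfloor$, and $x_i[k+1]=\lfloor\xi\rfloor$ otherwise.

An *attack* chooses the malicious states at time $k+1$ as a possibly random function of $x[0],\dots,x[k]$. It does not see the rounding that produces the normal states at time $k+1$.

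Every value retained in step 1 lies between the smallest and the largest normal state. Thus this interval never grows, and agreement is permanent. Let $T$ be the first time at which the normal agents agree.

**Definition II.3.** The graph is *$f$-resilient* if $T<\infty$ almost surely for every $\mathcal M$ with $|\mathcal M|\le f$, every initial state, and every attack.

By Lemma III.3 below, this property does not depend on the weights.

## III. Limits of Resilient Consensus for Synchronous Networks

### A. Characterization and Convergence Time

Our first result concerns the class of resilient graphs.

**Theorem III.1.** *For every fixed $f\ge1$, deciding whether a directed graph is $f$-resilient is EXPTIME-complete. It remains so for $(f+1,f+1)$-robust graphs of in-degree at most $4f^2+5f$.*

The second result concerns the time needed on those graphs.

**Theorem III.2.** *Fix $f\ge1$.*

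*(i) Let $\mathcal G$ be $f$-resilient, and let the initial normal states differ by at most $\Delta$. Under every attack,*
$$\mathbb E[T]\le \Delta n\,\alpha^{-n^2}+2^n\alpha^{-n2^n}.$$

*(ii) There is $\gamma>0$, depending only on $f$, with the following property. For all large $n$, there are an $f$-resilient graph with $n$ agents and in-degree at most $4f^2+5f$, a binary initial state, and an attack such that*
$$\mathbb E[T]\ge\frac1{2f}\exp\big(\alpha2^{\gamma n}\big).$$

Equal weights allow $\alpha=1/n$. For equal weights and binary initial states, the worst case is therefore $2^{2^{\Theta(n)}}$.

### B. Randomized Quantization as a Game

Fix $\mathcal M$ and consider positions $x\in\{0,1\}^n$. A normal agent is *enabled* if at least $f+1$ of its neighbors hold the value opposite to its own. In each step of the *consensus game*, Attacker names the next values of the malicious agents. Then Chance switches any subset, possibly empty, of the agents enabled in $x$. Chance wins when the normal agents agree. The rules are invariant under exchanging $0$ and $1$.

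**Lemma III.3.**

*(i) If, for every $\mathcal M$ and every position, Chance wins when the malicious values stay constant, then $\mathcal G$ is $(f+1,f+1)$-robust.*

*(ii) $\mathcal G$ is $f$-resilient if and only if Chance has a winning strategy for every $\mathcal M$ and every position. In that case the bound of Theorem III.2(i) holds.*

The proof is given in the Appendix.

**Remark III.4.** The sufficiency proof in [1, Sec. III] uses the event that some agent leaves the set of maximal or of minimal agents while no agent enters either set. The argument is valid when the two extreme values differ by at least two, and the Appendix uses it in that case. When they differ by one, an agent that leaves one set enters the other. Our lower bounds arise in this last stage.

## IV. A Module Driven by One Malicious Agent

We simulate the following *circuit game*. A Boolean circuit $\Phi:\{0,1\}^{m+2}\to\{0,1\}^m$ is given, with binary AND and OR gates and negations. The state $s$ starts at $0^m$. In each round, Spoiler picks a bit $b$, and then Prover picks bits $a$ and $z$. The next state is
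$$s'=\begin{cases}\Phi(s,b,a)&\text{if }z=0,\\0^m&\text{if }z=1.\end{cases}\tag{1}$$
Prover wins on reaching a state with $s_1=1$.

The restart option $z=1$ does not change the winner. If Spoiler wins without restarts, then $0^m$ lies in his winning region, and he can keep the state there after a restart too.

Deciding the winner is EXPTIME-hard, because alternating polynomial space equals EXPTIME [12]. Indeed, let $s$ encode a machine configuration, with $0^m$ the initial one and $s_1$ indicating acceptance. Then $b$ resolves the universal steps and $a$ the existential ones.

### A. Construction

The module has an external binary input $y$. Each of its *nodes* has a binary value, a set of inputs, and thresholds $(\theta^1,\theta^0)$. A node can switch to $\beta$ when at least $\theta^\beta$ of its inputs equal $\beta$. In one step, any set of possible switches may occur simultaneously. We use the following types.

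| Type | Number of inputs | $(\theta^1,\theta^0)$ |
|---|---|---|
| buffer | 1 | $(1,1)$ |
| OR | 2 | $(1,2)$ |
| AND | 2 | $(2,1)$ |
| valve | 3 | $(2,2)$ |
| $\mathrm{up}(u\wedge v)$ | 2 | $(2,0)$ |
| $\mathrm{up}(u\vee v)$ | 2 | $(1,0)$ |
| $\mathrm{down}(u,v)$ | 2 | $(0,2)$ |

Nodes of the last three types are *flags*. An up flag is *at rest* at $0$, and a down flag is at rest at $1$. A flag can always return to rest.

*1) The ring.* The ring is a cyclic sequence of *cells*, arranged as
$$c_0,\ S_0,\ c_1,\ S_1,\ c_2,\ S_2,\ c_3,\ S_3,$$
with indices modulo 4. The cell $c_i$ is a valve whose inputs are the preceding cell, the following cell, and $y$. The *segment* $S_i$ consists of one buffer (its *head*), a *body*, and four buffers $t_i^1,\dots,t_i^4$ (its *tail*). Every buffer reads the preceding cell.

Bodies are made of two kinds of elements.

- The *check* $\sigma(g)$ of a flag $g$ is a cell whose inputs are $g$ and the preceding cell. It is an OR node for an up flag and an AND node for a down flag.
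- A *fork* is a pair of buffers that both read the preceding cell. It counts as one cell, whose value is the conjunction of the two. The next cell is an AND node with these buffers as inputs.

*2) The flags.* For $1\le j\le m$ and $\beta\in\{0,1\}$, define
$$\begin{aligned}
e&=\mathrm{up}(c_2\wedge t_3^2), & e'&=\mathrm{up}(c_0\wedge t_1^2),\\
b^1&=\mathrm{up}(e\wedge y), & b^0&=\mathrm{up}(c_0\wedge t_2^3),\\
d&=\mathrm{down}(c_1,t_3^3), & d'&=\mathrm{down}(d,t_2^2),\\
s_j^\beta&=\mathrm{up}(e\wedge o_j^\beta),
\end{aligned}$$
where the flags $o_j^\beta$ are defined next. There are also two forks, $(a^0,a^1)$ and $(z^0,z^1)$. The nodes $s_j^\beta,b^\beta,a^\beta,z^\beta$ are called *rails*. A rail with value $1$ *asserts* that the corresponding variable equals $\beta$.

A set $K$ of up flags computes (1). It contains an *entry flag* $\hat u=\mathrm{up}(e'\wedge u)$ for each rail $u$. By De Morgan's laws, there is a monotone circuit on the entry flags, of size linear in that of $\Phi$, with outputs $\varphi_j^\beta$ expressing $\Phi_j(s,b,a)=\beta$. Extend it by
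$$o_j^1=\hat z^0\wedge\varphi_j^1,\qquad o_j^0=\hat z^1\vee(\hat z^0\wedge\varphi_j^0).$$
Replace any gate with two equal inputs by that input, and make every remaining gate an up flag of $K$.

*3) The bodies.* Every flag has exactly one check. The bodies are as follows.

- $S_0$: the checks of $e',d,d'$, in this order.
- $S_1$: the checks of $K$, in a topological order of the circuit.
- $S_2$: the check of $e$, and the two forks with their AND nodes.
- $S_3$: the checks of the rails $s_j^\beta$ and $b^\beta$.

*4) The alarms.* An alarm is a pair together with a value. It *sounds* when both members of the pair have that value. There are four:
$$c_0=c_2=1,\qquad c_1=c_3=0,\qquad d'=y=0,\qquad o_1^1=c_1=1.\tag{2}$$

In the intended run, an arc of ones circulates on the ring, and the first two alarms oblige the attacker to alternate $y$. The zeros behind the arc cannot pass the check of an up flag until that flag is erased, so data from different rounds do not mix. Chance plays for Prover by keeping one buffer of each fork at $1$. The attacker plays for Spoiler by changing $y$ early or late.

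### B. The Attack

Initially, let $y=1$, let all flags be at rest, let $c_1$ and the cells of $S_1$ be $1$, and let all other ring nodes be $0$. As long as the ones form an arc, call its last cell the *front*, and call the last cell of the arc of zeros the *back*.

The attacker keeps a simulated state $s$, initially $0^m$. At the start of each round it selects $b$. It then runs four phases.

| Phase | $y$ | Waiting end | Moving end | Stop cell |
|---|---|---|---|---|
| I | 1 | back, in the tail of $S_0$ | front | $t_3^{2b+1}$ |
| II | 0 | front, in the tail of $S_3$ | back | $t_2^{2b+1}$ |
| III | 1 | back, in the tail of $S_2$ | front | $t_1^{2b+1}$ |
| IV | 0 | front, in the tail of $S_1$ | back | $t_0^{2b+1}$ |

If the moving end reaches its stop cell at time $k$, the next phase begins at time $k+1$. Thus $y[k+1]$ depends only on the history up to time $k$. At the last time of phase II, the attacker sets $a=1-a^0$ and $z=1-z^0$ from the current values of these buffers, and defines $s'$ by (1).

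**Lemma IV.1.** *Under this attack, whichever switches occur, no alarm sounds before the simulated play reaches $s_1=1$.*

*Proof:* We first prove by induction on time that

- (a) the ones form an arc, whose waiting end lies in the indicated tail and whose moving end lies between the tail where it last waited and its stop cell;
- (b) if a flag $g$ is not at rest, every cell in its *span* has the value of $g$.

The span of $g$ runs from $\sigma(g)$ to the end of the body containing it, except that the spans of $e$ and $e'$ continue to $t_3^2$ and $t_1^2$, respectively.

Both statements hold initially. Assume them at time $k$. By (a), we have $c_0=0$ in phases I and II, $c_2=0$ in III and IV, $c_1=1$ in IV and I, and $c_3=1$ in II and III. Hence the first two alarms are silent. Also, each of the two arcs contains a valve and its head, so it has at least two cells.

*A cell can switch only to the value of its predecessor.* This is clear for buffers, forks, and the AND nodes after forks. An OR check at $0$ has its flag at $0$ by (b), so it can rise only if its predecessor is $1$. It can fall only if its predecessor and its flag are both $0$. AND checks are symmetric.

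For valves, suppose that $y=1$. A valve at $1$ has an adjacent cell at $1$, so it cannot fall. A valve at $0$ is not the back, which is in a tail. Hence the following cell is $0$, and the valve can rise only if its predecessor is $1$. The case $y=0$ is symmetric.

Thus each end advances by at most one cell, and the waiting end cannot pass the next valve. One step after reaching its stop cell, the moving end is still in the same tail. This proves (a) at time $k+1$.

For (b), suppose first that $g$ is not at rest at time $k$. Then $\sigma(g)$ cannot switch, and the other cells of the span agree with their predecessors. So the span does not change.

Suppose instead that $g$ leaves rest in this step. It suffices to show that, at time $k$, its span and the cell before the span already have its new value. We use the silence of the first two alarms to identify the arcs.

- For $e$, the arc of ones contains $c_2$ and $t_3^2$ but not $c_0$. So it contains all cells from $c_2$ to $t_3^2$. The case of $e'$ is the same with indices shifted by two.
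- For $b^0$, the arc of ones contains $t_2^3$ and $c_0$ but not $c_2$. So it contains $S_3$.
- For $d$, the arc of zeros contains $t_3^3$ and $c_1$ but not $c_3$. So it contains $S_0$.
- Every other flag has an input flag that is not at rest and whose span contains the required cells. This input is $e$ for $s_j^\beta$ and $b^1$, is $e'$ for entry flags, is $d$ for $d'$, and is an earlier flag of $K$ otherwise.

This completes the induction.

Now fix a round. By (a) and (b),

- $e=0$ in phases III and IV and at the start of I, and $e'=0$ in phases I and II;
- the rails $s_j^\beta,b^\beta$ are $0$ at the start of phase I;
- all flags of $K$ are $0$ at the start of phase III;
- $d=d'=1$ at the start of phase IV.

Since $c_1=1$ in phases IV and I, we have $d=d'=1$ throughout those phases and at the start of II.

Let $b=1$. Then $t_3^3=1$ throughout phases II and III, so $d$ and $d'$ stay at $1$. Moreover, $c_0=0$ in phases I and II and $t_2^3=0$ in III and IV, so $b^0$ stays at $0$.

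Let $b=0$. Then $t_3^2=0$ throughout phase I, so $e=0$ whenever $y=1$. Hence $b^1$ stays at $0$. Moreover, $t_2^2=1$ throughout phase II. So $d'$ can be $0$ only in phase III, where $y=1$.

In both cases the third alarm is silent, and no rail asserts a wrong value of $b$.

Finally, assume that $o_j^\beta=1$ implies $\beta=s_j$ during phases I and II. This holds in the first round, where $K$ stays at rest in these phases. The rails $s_j^\beta$ can rise only while $e=1$, so they assert no wrong value. At the end of phase II, the back has passed both forks. Hence the buffers $a^{1-a}$ and $z^{1-z}$ are $0$, and they remain so until the next round.

Thus no rail asserts a wrong value in phases III and IV, and entry flags can rise only in those phases. From the start of phase III to the end of the next phase II, a flag of $K$ can therefore be $1$ only if its gate evaluates to $1$ on $(s,b,a,z)$. In particular, $o_j^\beta=1$ implies $\beta=s'_j$. This carries the assumption to the next round, and shows that the fourth alarm requires $s'_1=1$. ∎

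### C. Forcing an Alarm

For the converse, Chance selects the switches and the initial position is arbitrary.

**Lemma IV.2.** *From any position of the module, Chance can force an alarm in each of the following cases.*

*(i) Attacker controls $y$, and either Prover wins the circuit game or $y$ is constant.*

*(ii) Chance controls $y$, and Attacker controls the value of one node $u$.*

*Proof:* To *flush* $S_i$ means to give its cells the value of $c_i$, one after another. For the value $0$, Chance first returns to rest the up flags checked in $S_i$. For the value $1$, it does so with the down flags checked there. Flushing does not depend on $y$, and it switches only cells of $S_i$ and flags checked in $S_i$. When the value is $0$, one buffer of each fork may be left at $1$.

(i) Chance flushes all segments. Afterwards it flushes $S_i$ whenever it switches $c_i$. In a flushed position, $c_i$ can switch if $c_{i-1}=y\ne c_i$.

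Let $C=\{i:c_i=1\}$. Nine sets $C$ keep the first two alarms silent. For $C=\{1,3\}$, Chance sounds an alarm by raising $c_0,c_2$ if $y=1$, or by lowering $c_1,c_3$ if $y=0$. For four other sets it moves as follows.

| $C$ | if $y=0$ | if $y=1$ |
|---|---|---|
| $\{1\}$ | lower $c_1$: alarm | go to $\{1,2\}$ |
| $\{1,2\}$ | lower $c_1$: alarm | go to $\{1,2,3\}$ |
| $\{1,2,3\}$ | go to $\{2,3\}$ | raise $c_0$: alarm |
| $\{2,3\}$ | go to $\{3\}$ | raise $c_0$: alarm |

Adding two to all indices gives the remaining four rows. So Chance either sounds an alarm or moves $C$ around a cycle of eight sets. The cycle requires both values of $y$, which settles the case of constant $y$.

Now let Prover win. Starting from $C=\{1\}$, Chance plays one round in each turn of the cycle. Suppose that $o_j^{s_j}=1$ for all $j$. Unless an alarm sounds, Chance can carry out the following steps.

1. Move to $\{1,2,3\}$, pausing the flush of $S_3$ after $t_3^2$, so that $t_3^3=0$. Raise $e$ and then all rails $s_j^{s_j}$. If now $y=1$, raise $b^1$ and put $b=1$. Otherwise lower $c_1$, then lower $d$, and put $b=0$. Complete the pending flushes.
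2. Choose Prover's reply $(a,z)$. Move to $\{3\}$, pausing the flush of $S_2$ after $t_2^2$, so that $t_2^3=1$. In this flush, leave at $1$ the buffers that assert $a$ and $z$. If $b=0$, lower $d'$. Then either $y=0$ and an alarm sounds, or $y=1$ and Chance raises $c_0$ and then $b^0$. Complete the pending flushes.
3. Move to $\{3,0,1\}$. The rails asserting $(s,b,a,z)$ are still $1$. Raise $e'$, their entry flags, and all gates of $K$ that evaluate to $1$. Now $o_j^{s'_j}=1$ for all $j$. If $s'_1=1$, the fourth alarm sounds.
4. Move to $\{1\}$. This flushes only $S_3$ and $S_0$, so $K$ is unchanged.

In the first round, Chance omits the rails $s_j^\beta$ and chooses $z=1$. This suffices to raise every $o_j^0$. From then on, it follows Prover's winning strategy from $0^m$.

(ii) Suppose first that $u$ is not a valve. Then $u$ lies in, or is checked in, exactly one segment $S_i$. Chance gives $y$ the value of $c_{i+1}$ and carries this value through $S_{i+1},S_{i+2},S_{i+3}$ and the valves after them. All four valves now agree, so an alarm sounds.

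Suppose that $u=c_i$, and let $\beta$ be the value of the head of $S_i$. Chance sets $y=\beta$ and carries $\beta$ from this head to the other three valves. If $\beta$ is the alarm value of the pair $\{c_{i+1},c_{i+3}\}$, we are done. Otherwise $\beta$ is the alarm value of $\{c_i,c_{i+2}\}$, so either that alarm sounds or $c_i=1-\beta$. In the latter case, Chance switches the head to $1-\beta$ and repeats the procedure with this value. ∎

## V. Lower Bounds for Robust Networks

### A. Network Construction

The graph $\mathcal G_\Phi$ has the following parts.

1. There are two *cores* $Z_0$ and $Z_1$, each a complete graph on $3f+1$ agents. A *$\beta$-constant* is an additional agent that listens exactly to $Z_\beta$.
2. There are $f$ disjoint copies of the module, each with its own agent $y$ that listens to both cores. Every node of a copy is an agent. It listens to its inputs and, for each $\beta$, to $f+1-\theta^\beta$ $\beta$-constants.
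3. For each copy and each alarm in (2), with value $\beta$ say, there are $2f+1$ *sentinels*. Each listens to the alarm's pair, to $f-1$ $\beta$-constants, and to $Z_{1-\beta}$. All agents of $Z_{1-\beta}$ listen to these sentinels.

Constants are private: no two agents listen to the same one. For fixed $f$, the size of $\mathcal G_\Phi$ is linear in $m$ plus the number of gates of $\Phi$. The largest in-degree is that of a core agent, $3f+2f(2f+1)=4f^2+5f$.

**Lemma V.1.** *Let the $f$ agents $y$ be malicious. Initially, give the value $\beta$ to $Z_\beta$ and to all $\beta$-constants, and give each sentinel the opposite of its alarm value. Up to the first alarm, none of these agents switches, and a node of a copy is enabled exactly when it can switch in the module.*

*Proof:* Core agents and constants agree with all their neighbors. While its alarm is silent, a sentinel disagrees with at most $(f-1)+1$ neighbors. A node has at least $f+1$ neighbors of value $\beta$ exactly when at least $\theta^\beta$ of its inputs have that value. ∎

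The next lemma covers every placement of the malicious agents.

**Lemma V.2.** *Suppose that Prover wins the circuit game, or that the malicious values stay constant. Then Chance wins on $\mathcal G_\Phi$ for every $\mathcal M$ and every position.*

*Proof:* Throughout, Chance switches only normal agents. Each core has at least $2f+1$ normal agents, and $f+1$ of them share a value. Chance gives this value to the whole core and then to its constants.

*Making the cores agree.* If the cores differ, we may assume by symmetry that $Z_\beta$ has value $\beta$. Some copy, counted with its agent $y$ and the constants of its nodes, contains at most one malicious agent. A normal node with normal constants can make every switch allowed in the module.

If the agent $y$ of this copy is malicious, Lemma IV.2(i) applies. Otherwise $y$ is always enabled, and at most one node of the copy is malicious or has a malicious constant. Then Lemma IV.2(ii) applies. In either case, Chance forces an alarm, with value $\beta$ say.

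At least $f+1$ sentinels of this alarm are normal and have only normal constants. Chance gives them the value $\beta$ in the step in which the alarm sounds. It then switches $Z_{1-\beta}$ to $\beta$.

*Completing the agreement.* Let both cores have value $\beta$. Chance gives this value to all constants, sentinels, and agents $y$, since each of them listens to a whole core.

Every buffer and flag has at least $2f$ constants. So it can take the value $\beta$ unless $f$ of its constants are malicious. There is at most one such exceptional node $v$. If $v$ exists, no other agent has a malicious neighbor.

The OR nodes, AND nodes, and valves have $2f+1$ neighbors each. They induce an acyclic subgraph, because every segment begins with a buffer. Chance treats them in topological order. When such a node is treated, at most $f$ of its neighbors fail to be normal with value $\beta$: the malicious ones, or only $v$ if $v$ exists. So it can take the value $\beta$. Finally, $v$ has at least $2f+1$ neighbors and can follow. ∎

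### B. Proofs of the Main Results

*Proof of Theorem III.1:* (Membership) For each of at most $2^n$ sets $\mathcal M$, the consensus game is a reachability game with $2^n$ positions. Backward induction solves all of them in time $2^{O(n)}$. By Lemma III.3(ii), this decides resilience.

(Hardness) The graph $\mathcal G_\Phi$ is computable in polynomial time. By Lemmas V.2 and III.3(i), it is $(f+1,f+1)$-robust for every $\Phi$. If Prover wins, it is $f$-resilient by Lemmas V.2 and III.3(ii).

If Spoiler wins, start as in Lemma V.1. Let each agent $y$ run the attack of Section IV-B in its own copy, selecting $b$ by Spoiler's winning strategy. By Lemma IV.1, no alarm ever sounds. The cores keep different values for every outcome of the rounding, so the graph is not $f$-resilient. ∎

*Proof of Theorem III.2:* Part (i) is contained in Lemma III.3(ii).

For (ii), let $\Phi$ ignore $a,b$ and increment $s$, read as a binary number with leading bit $s_1$. This takes $O(m)$ gates. Prover wins, so $\mathcal G_\Phi$ is $f$-resilient. Reaching $s_1=1$ requires $L=2^{m-1}$ consecutive rounds with $z=0$.

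Use the initial state and attack of the preceding proof, with $b=0$, and stop the process at the first alarm. In any round of any copy, consider the time at which the back reaches the cell before the fork $(z^0,z^1)$. The buffer $z^0$ is then $1$ and enabled. Given the past, it falls in that step with probability at least $\alpha$. If it falls, it stays at $0$ for the rest of the round, and the round has $z=1$.

Hence $L$ specified consecutive rounds all have $z=0$ with probability at most $(1-\alpha)^L$. If $T\le k$, an alarm has sounded before time $k$ in one of the $f$ copies, and at most $k$ rounds have begun there. By Lemma IV.1 and a union bound,
$$\operatorname{Prob}\{T\le k\}\le kq,\qquad q=f\exp(-\alpha L).$$
Therefore
$$\mathbb E[T]\ge\sum_{k\ge0}\max\{1-kq,0\}\ge\frac1{2q}.$$

The graph has at most $C_fm$ agents, where $C_f$ depends only on $f$. Given a large $n$, take $m=\lfloor n/C_f\rfloor$ and add unused constants to reach $n$ agents. They affect neither Lemma V.1 nor Lemma V.2. The claim follows with $\gamma=1/(2C_f)$. ∎

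### C. Further Results

*1) Graph conditions.* Since P $\ne$ EXPTIME, no polynomial-time test recognizes the $f$-resilient graphs. No condition verifiable in polynomial space does so unless PSPACE $=$ EXPTIME.

For conditions in the style of robustness, no complexity assumption is needed. A sentence of monadic second-order (MSO) logic refers to the edge relation and quantifies over nodes and sets of nodes. For fixed $f$, Definition II.1 and the condition of [3] are such sentences.

**Corollary V.3.** *For every fixed $f\ge1$, no MSO sentence defines the $f$-resilient directed graphs.*

*Proof:* We use two standard facts [13]. MSO-definable word languages are regular, and the preimage of an MSO-definable class under an MSO transduction is MSO-definable.

Fix a deterministic one-tape machine that decides the nonregular language $\{0^k1^k:k\ge1\}$ within its input cells, whose ends are marked, and that accepts at the first cell. For a word $w$, let the state of $\Phi_w$ consist of the acceptance bit $s_1$, a start bit, and a bounded number of bits per tape cell. If the start bit is $0$, the circuit sets it and loads the initial configuration for $w$. Otherwise it performs one step of the machine. Thus $\mathcal G_{\Phi_w}$ is $f$-resilient exactly when $w$ is accepted.

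The state bits and gates can be indexed by pairs $(\ell,p)$, where $\ell$ has a fixed finite range and $p$ is a position of $w$. Gate $(\ell,p)$ reads items with smaller first index at positions $p-1,p,p+1$, or $1$. Its wiring depends only on $\ell$, the letter at $p$, and whether $p$ is first or last.

Order the checks lexicographically. Then $\mathcal G_{\Phi_w}$ has boundedly many agents per position, and its edges are first-order definable in the ordered word $w$. So $w\mapsto\mathcal G_{\Phi_w}$ is an MSO transduction. A sentence defining resilience would make the language regular. ∎

*2) Randomized update times.* In the probabilistic scheme of [1], each normal agent $i$ updates at each time independently with probability $p_i>0$. Let $p=\min_ip_i$.

**Corollary V.4.** *This scheme has the same $f$-resilient graphs as the synchronous one. Theorems III.1 and III.2 hold for it with $\alpha$ replaced by $p\alpha$.*

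*Proof:* In binary positions, the possible switches are unchanged. Every single-agent event that was shown to have probability at least $\alpha$, here or in the Appendix, now has probability at least $p\alpha$. These events remain independent across agents. ∎

*3) Other memoryless rules.* Consider any binary rule in which the distribution of an agent's next state depends only on its current state and those of its neighbors. The rule may be designed for the given graph and may distinguish between neighbors. Call it *safe* if agreement among the normal agents is preserved whenever at most $f$ agents are malicious.

**Corollary V.5.** *A directed graph admits a safe rule of this kind that reaches agreement almost surely, for all $\mathcal M$, binary initial states, and attacks, if and only if it is $f$-resilient. For fixed $f\ge1$, the existence of such a rule is therefore EXPTIME-complete to decide.*

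*Proof:* QW-MSR is such a rule on every $f$-resilient graph. Conversely, let agent $i$ disagree with at most $f$ neighbors. It has the same view when exactly these neighbors are malicious and all other agents agree with it. So a safe rule cannot switch $i$. Every run of a safe rule is thus a play of the consensus game, and a winning strategy for Attacker defeats the rule. ∎

## VI. Conclusion

Against state-feedback attacks, quantization changes the nature of resilient consensus on directed graphs. The real-valued problem is characterized by a condition in coNP. The quantized problem is EXPTIME-complete with one malicious agent, and almost sure agreement can take doubly exponential expected time.

Our constructions use directed edges and an attacker that observes the states. They do not settle the corresponding questions for undirected graphs or for attacks fixed in advance. They also do not contradict the stronger sufficient condition of $(2f+1)$-robustness given in [1].

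## Appendix: Proof of Lemma III.3

(i) We follow the necessity argument of [1], [2]. Let $\mathcal A,\mathcal B$ violate Definition II.1, and put $\mathcal M=\mathcal X(\mathcal A)\cup\mathcal X(\mathcal B)$. Then $|\mathcal M|\le f$, and both sets contain normal agents. Give $\mathcal A$ the value $0$ and all other agents the value $1$, and keep the malicious values constant. No normal agent of $\mathcal A\cup\mathcal B$ is ever enabled, so Chance loses.

(ii) Suppose that the normal states lie in $\{0,1\}$. A normal agent at $0$ retains only values in $\{0,1\}$. It retains a $1$ exactly when at least $f+1$ neighbors have values at least $1$. In that case $\xi\in[\alpha,1-\alpha]$, and otherwise $\xi=0$. Agents at $1$ are symmetric.

Hence, after clipping the malicious values to $\{0,1\}$, only enabled agents switch. Each subset of the enabled agents is the switching set with probability at least $\alpha^n$, given the past and the next malicious values.

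If Chance has no winning strategy from some position, then Attacker can avoid agreement forever, because finite reachability games are determined. This gives an attack with $T=\infty$.

Suppose now that Chance wins from every position. It can then win within $2^n$ steps. Under any attack, the rounding follows this strategy until agreement with probability at least $\alpha^{n2^n}$. Repeating the argument in blocks of $2^n$ steps bounds the expected time by $2^n\alpha^{-n2^n}$. By translation, the same holds whenever the normal states lie in two consecutive integers.

It remains to reduce a larger range, for which we use the argument of [1]. Let $\underline x$ and $\overline x\ge\underline x+2$ be the extreme normal states. By (i), the graph is robust. Apply Definition II.1 to $\{i:x_i\le\underline x\}$ and $\{i:x_i\ge\overline x\}$. It gives a normal agent at an extreme value with $f+1$ neighbors outside its own set.

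For this agent, and for every normal agent strictly between the extremes, we have $\xi\in[\underline x+\alpha,\overline x-\alpha]$. Each of them therefore rounds into $[\underline x+1,\overline x-1]$ with probability at least $\alpha$. So the number of normal agents at the two extreme values drops with probability at least $\alpha^n$. Within $n$ steps, the range shrinks with probability at least $\alpha^{n^2}$. At most $\Delta$ such reductions are needed, and they take expected time at most $\Delta n\alpha^{-n^2}$ in total. Adding the two bounds proves Theorem III.2(i), and in particular resilience. ∎
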